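# Gibbs sampling attains optimal CDMA detection at every load when the users are staggered

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for binary code-division multiple access (CDMA) detection with Gaussian spreading codes and known noise level. We suppose that the users' symbols are staggered over sufficiently many delays, that transmission starts from silence, and that the sampler runs at the Nishimori temperature while the chips arrive in small batches. We prove that, at every load and every positive noise level, it follows the posterior distribution through any fixed frame. In the large system limit its relative entropy per bit is exponentially small in the number of sweeps per batch. For long frames, and away from the equilibrium transition point, its time average attains Tanaka's optimal bit error rate to any given accuracy with a bounded number of updates per bit. This includes the region beyond the spinodal of the synchronous system.

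## 1. Introduction

In CDMA many users share one channel, and the receiver must separate their bits using their spreading codes. Tanaka [2] calculated the error rate of the optimal receiver by the replica method, and his free energy formula is now a theorem [3]. At high load his equations have a good and a poor locally stable solution. Hatchett and Okada [1] asked what this coexistence means for the Gibbs sampler. Using dynamical replica theory and simulations, they found that neither a random start nor the conventional demodulator lies in the basin of the good solution.

Later work confirms that the obstruction is serious. Approximate message passing (AMP) [4] stops at the poor solution, and no first order method with boundedly many iterations does better [5]. Sampling is predicted to do worse still, because the poor phase is glassy [6]. For message passing there is a remedy: spatial coupling moves the spinodal to the optimal threshold [7, 8, 9]. Those proofs rest on the finite-dimensional recursion obeyed by AMP, and no such recursion is available for the Gibbs sampler.

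Rigorous work on Markov chain detectors has concerned their stationary law, local minima and mixing time [10]. Efficient block recovery is known at unit load and diverging signal to noise ratio [11]. Posterior samplers built on AMP work up to the AMP threshold [12]. Annealed Markov chains have been analysed for spin glasses at high enough temperature [13, 14], and for random formulas whose clauses are added in batches [15]. To our knowledge, no previous result shows that a Gibbs sampler reaches the good solution of CDMA at loads beyond the spinodal.

Here we prove that it does, once the assumption of symbol synchrony in [1] is dropped. Staggering the symbols couples the system in time. If the receiver also takes the chips in order of arrival, the saddle point equations have exactly one solution at every instant, whatever the load. We show that the sampler then has a basin of attraction of extensive size around equilibrium, and that each new batch of chips leaves it inside that basin. The sampler uses no message passing and its temperature never changes.

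The proof draws on several existing ideas:

- the shift argument for coupled systems [9] and the area argument [19];
- many-replica bounds for the Thouless–Anderson–Palmer (TAP) free energy [16];
- Gaussian comparison after AMP [17];
- entropic independence [18] and annealing from warm starts [13].

The central new estimate is proposition 8, an entropy production inequality valid at all loads and noise levels.

## 2. Model definitions and main results

There are $nN$ users, divided equally among $n$ delays. Time is divided into *slots* of $\alpha N$ chips, and a symbol lasts $n$ slots, so the load is $1/\alpha$. We ignore integer parts. At the start of each slot $c=1,2,\dots$, one group of $N$ users begins to send new bits, which form *class* $c$. Nothing is sent before slot 1. Put

$$W_{rc}=1/n\quad\text{if } c\le r<c+n,\qquad W_{rc}=0\quad\text{otherwise}.$$

The received signal is

$$y=A\sigma^0+w,\qquad A_{ai}\sim\mathcal N(0,W_{rc}/N),\qquad w_a\sim\mathcal N(0,1/\beta),$$

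for chip $a$ in slot $r$ and bit $i$ in class $c$. The bits $\sigma^0_i=\pm1$ are uniform, and all these variables are independent. For $n=1$ each slot is the model of [1] with Gaussian codes.

Given the chips received so far, the posterior of the bits that have begun is

$$\mu(\sigma)=Z^{-1}\exp\left(-\tfrac\beta2|y-A\sigma|^2\right).$$

The Gibbs sampler flips spin $i$ at rate $\frac12[1-\sigma_i\tanh\beta h_i]$, where $h_i=(A^{\mathsf T}y)_i-\sum_{j\ne i}(A^{\mathsf T}A)_{ij}\sigma_j$.

The receiver splits each slot into $M$ equal batches. After each batch it adds the new chips to the Hamiltonian and runs the sampler for time $T$ from its current state. New bits are initialized uniformly at random. We observe a *frame* of $\Lambda n$ slots, that is, $\Lambda$ symbol periods. Transmission continues to the end of the frame, so the last symbols are only partly received.

For a given batch, let $p$ be the law of the state after these $T$ sweeps, conditional on $(A,y)$, and let $\bar\sigma$ be the time average over them. We write $m^\nu$ for the mean of a measure $\nu$ and KL for relative entropy.

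**Theorem 1.** *Let $0<\alpha,\beta<\infty$ and $\Lambda\in\mathbb N$. For all $n\ge n_0(\alpha,\beta,\Lambda)$ and $M\ge M_0(\alpha,\beta,\Lambda,n)$ there is a constant $C$ such that, for every $T\ge1$ and every batch of the frame,*

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\,\mathrm{KL}(p\|\mu)\le Ce^{-T/C},\qquad \limsup_{N\to\infty}\frac1N\,\mathbb E\,|\bar\sigma-m^\mu|^2\le\frac CT .$$

With $g$ standard Gaussian, define

$$e(x)=1-\mathbb E\tanh(x+\sqrt x\,g),\qquad I(x)=\tfrac12\int_0^xe(u)\,du,\qquad \phi(x)=\log x-1+1/x .$$

The first two are the minimum mean square error and the mutual information of a bit in a Gaussian channel. Tanaka's free energy is

$$\Phi(\gamma)=I(\gamma)+\tfrac\alpha2\phi(\alpha\beta/\gamma).$$

His optimal bit error rate is $Q(\sqrt{\gamma_*})$, where $\gamma_*$ minimizes $\Phi$ and $Q$ is the Gaussian tail function.

**Theorem 2.** *Suppose that $\Phi$ has a unique global minimizer $\gamma_*$. For every $\epsilon>0$ there are $\Lambda,n,M,T$, independent of $N$, with the following property. For large $N$, the estimate $\operatorname{sgn}\bar\sigma$ after the last batch has expected bit error rate at most $Q(\sqrt{\gamma_*})+\epsilon$ over the whole frame.*

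The expected number of updates per bit is at most $\Lambda nMT$. No assumption is made about other local minima of $\Phi$.

### 2.1. Conventions

Conditioning on some bits leaves a smaller instance of the same model. We therefore consider *systems* with $R\le\Lambda n$ slots and classes. Each class contains between $\theta N-N^{2/3}$ and $\theta N+N^{2/3}$ bits, and at most $N$. Slot $r$ contains $\alpha_rN$ chips, where $\alpha_r=\alpha$ for $r<R$ and $0\le\alpha_R\le\alpha$. Here $\theta_0\le\theta\le1$, with $\theta_0>0$ fixed in section 6.

These parameters range over a compact set, and limits are taken along sequences on which they converge. A slot with $o(N)$ chips is left out of all message passing iterations.

On both bits and chips we use $\langle u,v\rangle=u\cdot v/N$ and $\|v\|^2=\langle v,v\rangle$. A quantity indexed by classes is also viewed as a vector on the bits, and products of vectors are coordinatewise. Thus $W_r$ is a vector, and we put $\langle u,v\rangle_r=\langle W_ru,v\rangle$. The rows of $A$ in slot $r$ form $A_r$.

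Constants $c,C$ may depend on $\alpha,\beta,\Lambda,n$. We work on the event $\|A\|_{\rm op}+\|w\|\le C$, which fails with probability at most $e^{-2N}$.

## 3. Replica symmetric saddle points

For $V\in[0,1]^R$ let

$$U_r=\sum_cW_{rc}V_c,\qquad \tau_r=\frac1\beta+U_r,\qquad \Gamma_c(V)=\sum_r\frac{\alpha_rW_{rc}}{\tau_r}.$$

For the analysis we allow an extra observation $z=t\sigma^0+\sqrt t\,g$, with $t\ge0$. The saddle point equations are

$$\gamma=\Gamma(V),\qquad V_c=\theta e(\gamma_c+t).\tag{1}$$

Put $P_c=-dV_c/d\gamma_c$, so that $0<P_c\le V_c$. The Jacobian of the map $\gamma\mapsto\Gamma(V)$ has the same nonzero eigenvalues as

$$L_{rr'}=\frac{\alpha_{r'}}{\tau_{r'}^2}\sum_cW_{rc}W_{r'c}P_c .\tag{2}$$

A solution is *stable* if $L$ has spectral radius less than one.

### 3.1. Absence of phase coexistence

**Lemma 1.** *If $n\ge n_0(\alpha,\beta,\Lambda)$, then for every system and every $t\ge0$ equation (1) has exactly one solution, and it is stable.*

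*Proof.* Constants in this proof do not depend on $n$. If $\alpha\beta^2\theta e(t)\le\frac12$, the map is a contraction in the supremum norm. Otherwise $\theta$ is bounded below and $t$ is bounded above. Since $\gamma_c\le\alpha\beta$, all $V_c$ and $P_c$ are then bounded below.

Call $\gamma$ *ordered* if it is nonincreasing in $c$. In that case $V_c$ and $\tau_r$ are nondecreasing, so $\Gamma(V)$ is also ordered. Take an ordered solution, set $V_0=0$ and $\tau_0=1/\beta$, and define

$$d_r=\tau_r-\tau_{r-1}=\sum_cW_{rc}(V_c-V_{c-1})\in[0,1/n].$$

Because $\alpha_r$ is nonincreasing, for $c\ge2$ we have

$$\frac{\alpha\beta}n\ge\gamma_{c-1}-\gamma_c\ge x_c,\qquad x_c:=\sum_r\frac{W_{rc}\alpha_rd_r}{\tau_r^2}.$$

Hence $V_c-V_{c-1}\ge(1-C/n)P_cx_c$. For $c=1$ we have $P_1x_1\le V_1/2$ when $n$ is large. Therefore, coordinatewise,

$$d\ge L'd+b,\qquad L'=(1-C/n)L,\qquad b_r=\tfrac12V_1W_{r1}.$$

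Now $b_r\ge c/n$ for $r\le n$. Also $L_{rr'}\ge c/n$ whenever $r>n$ and $r-n/2\le r'<r$. By induction on $i$, the vector $b+L'b+\dots+L'^ib$ is at least $c_i/n$ on all $r\le n+in/4$. Taking $i=4\Lambda$ gives $d>0$ and

$$d\ge L'^{\,i+1}d+c_id .$$

The spectral radius of $L'$ is thus bounded away from one, uniformly in $n$. For large $n$ every ordered solution is therefore stable.

A stable solution continues uniquely to nearby $t$. The continuation is ordered, since it is the limit of iterates started at the old solution. By compactness the number of ordered solutions is finite and locally constant in $t$. It equals one for large $t$, and hence for all $t$.

Finally the map is increasing. Its least and greatest solutions are the limits of iterates started at $0$ and at $\alpha\beta$. Both are ordered, so they coincide. ∎

From now on $n\ge n_0$, and $\gamma^\circ$ denotes the solution at $t=0$.

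### 3.2. Saddle points around a given magnetisation

Let $m$ have entries in $(-1,1)$. Let $NV^m_c(x)$ be the sum over class $c$ of the minimum mean square errors of bits with prior means $m_i$, seen at signal to noise ratio $x$. Write $\tau_r(m)$ and $\Gamma(m)$ for the values of $\tau_r$ and $\Gamma$ at $V=V^m(0)$. Thus $\tau_r(m)=1/\beta+\langle W_r,1-m^2\rangle$. We will also need the equations

$$\gamma=\Gamma(V)-\Gamma(m),\qquad V_c=V^m_c(\gamma_c+t),\qquad\gamma\ge0 .\tag{3}$$

Call $m$ *$\rho$-regular* if every $V^m_c$ is within $\rho$ of $\theta e(\gamma^\circ_c+\cdot)$ in $C^1[0,\infty)$. At $\rho=0$, equation (3) is (1) for $\gamma^\circ+\gamma$. By compactness there is $\rho_0>0$, the same for all systems, such that at $\rho\le\rho_0$ every solution of (3) is stable. The continuation argument above then shows that the solution is unique. At $t=0$ it is $\gamma=0$.

For either (1) or (3), write $V_c(x)$ for the relevant error function. Along the solution put

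$$\mathcal V(t)=\sum_cV_c(\gamma_c+t),\qquad S(t)=\frac12\sum_c\int_{\gamma_c+t}^\infty V_c(x)\,dx-\frac12\sum_r\alpha_r\phi(\beta\tau_r).$$

The solution is Lipschitz in $t$, and $\sum_cV_c\dot\gamma_c=-\sum_r\alpha_rU_r\dot\tau_r/\tau_r^2$. Hence $\dot S=-\mathcal V/2$, and

$$S(0)=\frac12\int_0^\infty\mathcal V(t)\,dt.\tag{4}$$

### 3.3. Message passing

AMP enters only as a tool of proof. We use the state evolution theorem [4, 20] in the following form. Start from inputs that are independent of $A$ and i.i.d. within each class or slot. Build finitely many vectors by Lipschitz coordinatewise maps and multiplications by $A_r$ or $A_r^{\mathsf T}$. Their joint empirical laws converge in probability, in quadratic Wasserstein distance, and the limits obey

$$A_rv\simeq G_r(v)+\sum_u\Big\langle W_r,\frac{\partial v}{\partial B_r(u)}\Big\rangle u,\qquad A_r^{\mathsf T}u\simeq B_r(u)+W_r\sum_v\Big\langle1,\frac{\partial u}{\partial G_r(v)}\Big\rangle v .$$

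The sums run over vectors multiplied earlier. The $G_r$ and $B_r$ are centred Gaussian families, independent of one another and of the inputs. Their covariances are $\langle v,v'\rangle_r$ and $W_r\langle u,u'\rangle$ respectively. Deterministic inputs with finitely many values and convergent frequencies are also allowed, since up to a permutation they differ from i.i.d. inputs in $o(N)$ places.

Starting from $m^0=0$ and $s^{-1}=0$, AMP is

$$\tau^j_rs^j=y-Am^j+U^j_rs^{j-1}\ \text{ on slot }r,\qquad m^{j+1}=\tanh(A^{\mathsf T}s^j+\Gamma^jm^j+z).\tag{5}$$

The coefficients are evaluated at $V^j$, where $V^0_c=\theta$ and $V_c^{j+1}=\theta e(\Gamma^j_c+t)$. With $\xi^j=\sigma^0-m^j$, induction gives

$$s^j\simeq\frac{w+G_r(\xi^j)}{\tau^j_r},\qquad A_r^{\mathsf T}s^j\simeq B_r(s^j)+\frac{\alpha_rW_r\xi^j}{\tau_r^j},\qquad\langle\xi^i,\xi^j\rangle_r\to U^j_r\quad(i\le j).\tag{6}$$

Indeed, the successive arguments of tanh form a sequence of Gaussian observations of $\sigma^0$, each sufficient for the earlier ones. The $V^j$ decrease to the solution of (1), and the limits of $m^j$, $\tanh^{-1}m^j$ and $s^j$ are Cauchy in mean square.

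Equation (3) describes a second, *constrained* channel. Draw independent bits $\sigma^0_i$ with means $m_i$, put $\xi=\sigma^0-m$, and then draw $(A,w)$ conditionally on $w+A\xi=0$. Thus $y=Am$. In terms of unconditioned $(\tilde A,\tilde w)$,

$$A_r=\tilde A_r-\frac{(\tilde w+\tilde A_r\xi)(W_r\xi)^{\mathsf T}}{N(1/\beta+\|\xi\|_r^2)} .\tag{7}$$

Run (5) from $m^0=m$, with $V^m$ in place of $\theta e$ and with $\tanh^{-1}m-\Gamma(m)m$ added to $z$. Take $V^0=V^m(0)$ and $V^{j+1}=V^m(\Gamma^j-\Gamma(m)+t)$. State evolution for $\tilde A$ gives

$$s^j\simeq\frac{\tilde w+G_r(\xi^j)}{\tau^j_r}-\frac{\tilde w+G_r(\xi)}{\tau_r(m)} .$$

This has variance $1/\tau^j_r-1/\tau_r(m)$ and is orthogonal to $\tilde w+G_r(\xi)$. The rank one term in (7) therefore drops out of $A^{\mathsf T}s^j$. It follows that $A^{\mathsf T}s^j+\Gamma^jm^j-\Gamma(m)m$ is a Gaussian observation of $\sigma^0$ at signal to noise ratio $\Gamma^j-\Gamma(m)$. This closes the induction, and $V^j$ converges to the solution of (3).

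Let $H$ denote Shannon entropy. In either channel put $\mathcal V_N(t)=\mathbb E\|\sigma^0-\mathbb E[\sigma^0|A,y,z]\|^2$.

**Lemma 2.** *In either channel, if $H(\sigma^0|A,y)\ge NS(0)-o(N)$, then $\mathcal V_N(t)\to\mathcal V(t)$ for all $t\ge0$.*

*Proof.* The iteration gives $\limsup\mathcal V_N\le\mathcal V$. The relation between mutual information and mean square error [21] gives $H(\sigma^0|A,y)=\frac N2\int_0^\infty\mathcal V_N$. Since $\mathcal V_N(t)\le Re(t)$, comparison with (4) yields $\mathcal V_N\to\mathcal V$ in $L^1$. Pointwise convergence follows from the upper bound, monotonicity of $\mathcal V_N$ and continuity of $\mathcal V$. ∎

## 4. Derivation of the TAP free energy

Let $H(m)$ be the entropy of the product measure $\pi_m$ with mean $m$. Define

$$F(m)=H(m)-\frac\beta2|y-Am|^2-\mathcal O(m),\qquad\mathcal O(m)=\frac N2\sum_r\alpha_r\log\beta\tau_r(m).$$

With this sign, equilibrium is a maximum of $F$. Call a measure $\nu$ *pure* if $\|\mathrm{Cov}(\nu)\|_{\rm F}^2\le N^{7/4}$. Independent samples $\sigma^a$ from a pure measure satisfy

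$$\langle\sigma^a-m^\nu,\sigma^b-m^\nu\rangle_r=\delta_{ab}\langle W_r,1-(m^\nu)^2\rangle+o(1),\qquad\langle\sigma^a-m^\nu,v\rangle=o(1)\tag{8}$$

in probability, for any bounded $v$. The first relation also holds with $W_r$ replaced by 1.

In the next two lemmas it is essential that the probability bound does not depend on $\epsilon$. Both hold uniformly over systems.

**Lemma 3.** *Let $\epsilon>0$. For large $N$, with probability at least $1-e^{-N}$, every pure $\nu$ satisfies*

$$\log Z-\mathrm{KL}(\nu\|\mu)\le F(m^\nu)+\epsilon N .$$

*Proof.* Write $\mathrm{kl}(a\|b)$ for the relative entropy of bits with means $a$ and $b$. Given $\eta>0$, choose a finite grid in $(-1,1)$ such that every $a\in[-1,1]$ has a grid point $b$ with $|a-b|\le\eta$ and $\mathrm{kl}(a\|b)\le\eta$.

For a grid vector $m$, let $\mathcal T$ be the set of $k$-tuples whose Gram matrices $\mathsf G_r=(\langle\sigma^a-m,\sigma^b-m\rangle_r)$ satisfy $\mathsf G_r\succeq\tau_r(m)-1/\beta-3\eta$ for all $r$. For a fixed tuple,

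$$\mathbb E\exp\Big(-\frac\beta2\sum_a|A(\sigma^a-m)|^2\Big)=\prod_r\det(1+\beta\mathsf G_r)^{-\alpha_rN/2}.$$

Take $k$ large in terms of the grid. By Markov's inequality and a union bound, with probability at least $1-e^{-2N}$ all grid vectors satisfy

$$\log\int_{\mathcal T}e^{-\frac\beta2\sum_a|A(\sigma^a-m)|^2}d\pi_m^{\otimes k}\le k\,[-\mathcal O(m)+C\eta N].$$

Let $m$ be the grid approximation of $m^\nu$. By (8), $\nu^{\otimes k}(\mathcal T)\to1$. Apply the Gibbs variational inequality to $\nu^{\otimes k}(\cdot|\mathcal T)$. Since $\mathrm{KL}(\nu\|\pi_m)\le H(m^\nu)-H(\nu)+C\eta N$, we obtain

$$H(\nu)-\frac\beta2\mathbb E_\nu|A(\sigma-m^\nu)|^2\le H(m^\nu)-\mathcal O(m^\nu)+C\eta N .$$

Subtracting $\frac\beta2|y-Am^\nu|^2$ turns the left side into $\log Z-\mathrm{KL}(\nu\|\mu)$. ∎

**Lemma 4.** *Let $\epsilon>0$. For large $N$, with probability at least $1-e^{-N}$, every $(\rho_0/2)$-regular $m$ satisfies $\log Z\ge F(m)-\epsilon N$.*

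*Proof.* By uniform continuity it suffices to treat $\rho_0$-regular vectors on a fixed fine grid. Define

$$Z_k(m)=\sum\exp\Big(-\frac\beta2\sum_{a=1}^k|A(\sigma^a-m)|^2\Big),$$

where the outer sum runs over tuples with $|\langle\sigma^a-m,\sigma^b-m\rangle|\le1/k$ for $a\ne b$. Such tuples have $\|\sum_a(\sigma^a-m)\|\le C\sqrt k$. Expanding the energy about $m$ therefore gives

$$k\log Z\ge-\frac{k\beta}2|y-Am|^2+\log Z_k(m)-C\sqrt k\,N.\tag{9}$$

We first bound $Z_k(m)$ in the constrained channel, along any sequence of regular grid vectors with convergent frequencies. Conditioning multiplies the variance of each row in slot $r$, in one standardized direction, by $1/(1+\beta\|\xi\|^2_r)$. This has two consequences. The law of $A$ has density at most $e^{CN}$ with respect to its original law. Also, bounding mutual information by the mean relative entropy to the original law,

$$H(\sigma^0|A)\ge H(m)-\frac N2\sum_r\alpha_r\phi(\beta\tau_r(m))-o(N)=NS(0)-o(N).$$

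So lemma 2 applies.

Let $\nu$ be the posterior given $A$ and $z$. The identity $-N\dot{\mathcal V}_N=\mathbb E\|\mathrm{Cov}(\nu)\|_{\rm F}^2$ lets us choose $t\le\eta$ such that $\nu$ is pure with probability tending to one. By lemma 2,

$$\limsup\mathbb E\|m^\nu-m\|^2\le\mathcal V(0)-\mathcal V(\eta),$$

which vanishes as $\eta\to0$. By Bayes' rule and (7),

$$\frac\beta2\mathbb E\,\mathbb E_\nu|A(\sigma-m)|^2=\frac\beta2\mathbb E|A\xi|^2=\frac N2\sum_r\alpha_r\Big(1-\frac1{\beta\tau_r(m)}\Big)+o(N).$$

Thus $H(\nu)-\frac\beta2\mathbb E_\nu|A(\sigma-m)|^2$ has mean at least $H(m)-\mathcal O(m)-C\eta N$. This variable is at most $CN$. For small $\eta$ it therefore exceeds $H(m)-\mathcal O(m)-\epsilon N$ with probability at least $c\epsilon$.

Choose $\eta$ small in terms of $k$ and $\epsilon$. With probability at least $c\epsilon/2$, the measure $\nu$ is in addition pure and has $\|m^\nu-m\|^2\le1/(2k)$. On this event, (8) and the variational inequality give

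$$\log Z_k(m)\ge k\,[H(m)-\mathcal O(m)-2\epsilon N].\tag{10}$$

By the density bound, (10) holds together with $\|A\|_{\rm op}\le C$ with probability at least $e^{-CN}$ under the original law. Here $C$ does not depend on $k$. Since the sequence was arbitrary, this is uniform over systems and grid vectors.

Regard $\log Z_k(m)$ as a function of the standardized entries of $A$. On the convex set $\|A\|_{\rm op}\le C$ its Lipschitz constant is at most

$$CN^{-1/2}\max\Big\|\sum_a(\sigma^a-m)(\sigma^a-m)^{\mathsf T}\Big\|_{\rm F}\le C\sqrt{kN}.$$

By Gaussian isoperimetry, (10) with $3\epsilon$ in place of $2\epsilon$ fails on this set with probability at most $\exp[-(c\epsilon\sqrt k-C)^2N]$. For large $k$ this permits a union bound over the grid. Insert the result in (9) and rename $\epsilon$. ∎

## 5. Stability of the equilibrium state

In this section $m^k$ is the iterate (5) for the true channel at $t=0$. The vectors in (5) are Lipschitz functions of the standardized Gaussian variables $(A,w)$, with constants depending on $k$ but not on $N$. Their empirical laws therefore concentrate, with exponentially small failure probability.

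**Lemma 5.** *Let $\rho>0$. For each large $k$ there is $\delta>0$ such that, for large $N$ and with probability at least $1-e^{-\delta N}$,*

$$\mathrm{KL}(\nu\|\mu)\le\delta N\quad\Longrightarrow\quad\|m^\nu-m^k\|\le\rho .$$

*Proof.* For large $k$ the vector $m^k$ is $(\rho_0/2)$-regular with high probability. By (5) and (6), $y-Am^k$ approaches $s^k/\beta$, and $F(m^k)/N$ approaches $S(0)-\frac12\sum_r\alpha_r$. Since $H(\sigma^0|A,y)=\mathbb E\log Z+\frac N2\sum_r\alpha_r$, lemma 4 verifies the hypothesis of lemma 2. Put $q=\theta R-\mathcal V(0)$, the limit of $\|m^k\|^2$ and of $\langle\sigma^0,m^k\rangle$.

Let $\sigma^1,\sigma^2$ be independent samples from $\mu$. Averaged over the disorder, $(\sigma^1,\sigma^2)$ has the same law as $(\sigma^0,\sigma^1)$. Define

$$u=\sup\Big\{x:\ \limsup\tfrac1N\log\mathbb P(\langle\sigma^0,\sigma^1\rangle\ge x)=0\Big\}.$$

We claim that $u\le q$. Fix $\eta>0$ and let $E=\{\sigma:\langle\sigma,\sigma^0\rangle\ge u-\eta\}$. Along a subsequence $\mathbb E\mu(E)=e^{-o(N)}$. By gauge symmetry we may fix $\sigma^0$, and then $\log\mu(E)$ is $C\sqrt N$-Lipschitz in the standardized Gaussians. Concentration gives $\log\mu(E)=-o(N)$ in probability. The same holds in mean, since $\sigma^0\in E$.

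With high probability, therefore, two samples from $\mu_E=\mu(\cdot|E)$ have overlap above $u+\eta$ with probability at most $e^{-c(\eta)N}$. Tilting by $e^{\sqrt tg\cdot\sigma}$ changes probabilities by a factor at most $e^{C\sqrt tN}$, so this persists for small $t$. Gaussian integration by parts then gives

$$\mathbb E\log\int e^{\sqrt tg\cdot\sigma-t|\sigma|^2/2}d\mu_E\ge-\frac{Nt}2(u+\eta)-o(N).$$

The information that $z$ carries about $\sigma^0$, given $(A,y)$, is

$$\frac N2\int_0^t\mathcal V_N=\frac t2|\sigma^0|^2-\mathbb E\log\int e^{z\cdot\sigma-t|\sigma|^2/2}d\mu\le\frac{Nt}2(\theta R-u+3\eta)+o(N),$$

where we restricted the integral to $E$. Letting $N\to\infty$, then $t\to0$, then $\eta\to0$ proves the claim.

For large $k$, each of the events

$$\langle\sigma^1,\sigma^2\rangle>q+\eta,\qquad\langle\sigma^1,m^k\rangle<q-\eta,\qquad\|m^k\|^2>q+\eta$$

thus has exponentially small probability. For the second we exchanged $\sigma^1$ with $\sigma^0$. By Markov's inequality, their conditional probabilities given $(A,y)$ are exponentially small outside an exponentially rare set of data.

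Now apply $\nu(E')\le[\mathrm{KL}(\nu\|\mu)+\log2]/\log(1/\mu(E'))$, and the same inequality for $\nu^{\otimes2}$. For small $\delta$ we get $\|m^\nu\|^2\le q+2\eta$ and $\langle m^\nu,m^k\rangle\ge q-2\eta$. Hence $\|m^\nu-m^k\|^2\le7\eta$. ∎

The following lemma is proved in the appendix.

**Lemma 6.** *There are $\kappa,\rho>0$ with the following property. For every $\eta>0$ and each large $k$, except with exponentially small probability, $\|\nabla F(m^k)\|\le\eta$ and*

$$-\nabla^2F(m)\succeq\kappa\,\mathrm{diag}\Big(\frac1{1-m_i^2}\Big)\qquad\text{whenever }\|m-m^k\|\le\rho .$$

Together these results control the single-site marginals of every measure.

**Proposition 7.** *There are $\delta_1,C>0$ such that, for every $\epsilon>0$, all large $N$ and every system, with probability at least $1-e^{-\delta_1N}$,*

$$\sum_i\mathrm{kl}(m^\nu_i\|m^\mu_i)\le C\,\mathrm{KL}(\nu\|\mu)+\epsilon N\qquad\text{for all }\nu.\tag{11}$$

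*Proof.* By lemma 6, the maximizer $\hat m$ of $F$ in the ball lies within $2\eta/\kappa$ of $m^k$. It is not on the boundary of the cube, where the entropy has infinite slope. For small $\eta$ and large $k$ it is therefore a $(\rho_0/2)$-regular stationary point. Put $\Delta(m)=\sum_i\mathrm{kl}(m_i\|\hat m_i)$. Integrating the Hessian bound and using lemma 5, we find $\kappa'>0$ such that, with probability at least $1-e^{-\kappa'N}$, such a point exists and

$$\mathrm{KL}(\nu\|\mu)\le\kappa'N\quad\Longrightarrow\quad F(\hat m)-F(m^\nu)\ge\kappa'\Delta(m^\nu).\tag{12}$$

One value of $\kappa'$ works for all systems with $N$ large. Otherwise there would be a sequence of counterexamples with $\kappa'\to0$, and a convergent subsequence would contradict what we have just proved.

Stationarity gives $\|\tanh^{-1}\hat m\|\le C$, so $\Delta\le CN$ everywhere. It follows that every pure $\nu$ satisfies

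$$\Delta(m^\nu)\le C\,\mathrm{KL}(\nu\|\mu)+C\epsilon N.\tag{13}$$

For $\mathrm{KL}\le\kappa'N$ this follows from (12) and lemmas 3 and 4. For larger KL it follows from $\Delta\le CN$.

For general $\nu$ we use the pinning lemma [22]. It provides at most $\sqrt N$ coordinates such that, after conditioning on them, the expected value of $\|\mathrm{Cov}\|_{\rm F}^2$ is at most $CN^{3/2}$. The resulting components are pure with probability $1-o(1)$. Their mean relative entropy to $\mu$ is at most $\mathrm{KL}(\nu\|\mu)+\sqrt N$. By convexity of $\Delta$, (13) holds for all $\nu$.

It remains to replace $\hat m$ by $m^\mu$. Taking $\nu=\mu$ in (13) gives $\|m^\mu-\hat m\|^2\le C\epsilon$. Jensen's inequality gives

$$-\log\mu(\sigma_i=\pm1)\le\log2+2\beta\,\mathbb E_\mu|h_i|,\tag{14}$$

so $\|\tanh^{-1}m^\mu\|\le C$. The replacement changes $\Delta$ by at most $2\sum_i|\tanh^{-1}\hat m_i-\tanh^{-1}m_i^\mu|$. Truncating both fields at level $K$ bounds this by $CN(e^{2K}\sqrt\epsilon+1/K)$. Choose $K$ large and then $\epsilon$ small. ∎

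## 6. Entropy flow and detection performance

### 6.1. The basin of attraction of equilibrium

Let $\nu_t$ be the law of the sampler at time $t$ when started from $\nu$. Let

$$\mathcal I(\nu)=-\frac d{dt}\mathrm{KL}(\nu_t\|\mu)\Big|_{t=0}$$

be the entropy production. It is a sum of nonnegative contributions, one from each spin.

**Proposition 8.** *There are $\delta,C>0$ such that, for every $\epsilon>0$ and any number of received chips in the frame, with probability tending to one,*

$$\mathrm{KL}(\nu\|\mu)\le C\,\mathcal I(\nu)+\epsilon N\qquad\text{for all }\nu\le e^{\delta N}\mu .$$

*Proof.* Choose $\theta_0$ so small that, with high probability, every principal submatrix of $\beta A^{\mathsf T}A$ of order at most $2\theta_0RN$ has off-diagonal part of norm at most $\frac14$. This is the usual restricted isometry estimate for Gaussian matrices. By [18], an Ising model with interaction matrix of norm at most $\frac14$ satisfies $\mathrm{KL}\le C\mathcal I$, uniformly in its size and external fields.

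Reveal the $RN$ coordinates of a sample from $\nu$ in uniformly random order. Let $K_j$ be the expected relative entropy between $\nu$ and $\mu$, both conditioned on the first $j$ revealed values. At $J=(1-\theta_0)RN$ the inequality just quoted gives $K_J\le C\mathcal I(\nu)$. Indeed, the expected conditional entropy production is the contribution of the unrevealed spins to $\mathcal I(\nu)$.

By the chain rule, $(RN-j)(K_j-K_{j+1})$ is the expectation of the left side of (11) for the two conditioned measures. By (14), that left side is always at most $CN$.

Suppose for a moment that the revealed values come from $\mu$. They then have the same joint law with $(A,y)$ as the transmitted bits. Subtracting their contribution from $y$ therefore produces an instance of the model on the unrevealed bits.

With probability $1-o(1)$ over the order, the class sizes satisfy the conditions of section 2.1 for all $j\le J$. For such orders (11) fails with probability at most $e^{-\delta_1N}$. By Markov's inequality, for typical $(A,y)$ these failure probabilities, averaged over the order and summed over $j$, total at most $e^{-3\delta_1N/4}$.

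Take $\delta=\delta_1/2$. Under any $\nu\le e^{\delta N}\mu$ the failure probability is still $o(1)$. Hence

$$K_j-K_{j+1}\le\frac{CK_j+2\epsilon N}{\theta_0RN}\qquad(j<J).$$

Iterating gives $K_0\le C(K_J+\epsilon N)$, which proves the proposition. ∎

The bound $\nu\le e^{\delta N}\mu$ is preserved by the dynamics. Proposition 8, followed by (11) and Pinsker's inequality, thus gives for all such $\nu$

$$\frac1N\mathrm{KL}(\nu_t\|\mu)+\|m^{\nu_t}-m^\mu\|^2\le C(e^{-t/C}+\epsilon).\tag{15}$$

### 6.2. Proof of theorem 1

Let $\mu^{(j)}$ be the posterior after batch $j$, and put $\eta=e^{-T/C}+\epsilon$. We may assume $\eta$ is small, since for bounded $T$ the theorem holds by enlarging $C$.

We show by induction that the law of the state on arrival of batch $j$ is within expected total variation distance $Cj\eta+o(1)$ of a measure

$$\nu^{(j)}\le2e^{\delta N/2}\mu^{(j)}$$

that depends only on the data received so far.

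Put $\lambda=\nu_T^{(j)}$. For $j=0$ take both $\lambda$ and $\mu^{(0)}$ uniform. Whenever a new class begins, extend both measures by uniform bits. By (15), $\mathrm{KL}(\lambda\|\mu^{(j)})\le C\eta N$ with high probability. So $\lambda/\mu^{(j)}\le e^{\delta N/4}$ outside a set of $\lambda$-measure $C\eta+o(1)$.

If $(A',y')$ are the new chips, the partition function can only decrease, so

$$\frac{\mu^{(j)}(\sigma)}{\mu^{(j+1)}(\sigma)}\le\exp\Big(\frac\beta2|y'-A'\sigma|^2\Big).$$

Given $\sigma\sim\lambda$ and $\sigma^0$, the $\alpha N/M$ new residuals are independent centred Gaussians of variance at most $4+1/\beta$. For $M\ge M_0$ the ratio is therefore at most $e^{\delta N/4}$ with probability $1-o(1)$.

Condition $\lambda$ on both bounds to obtain $\nu^{(j+1)}$. On the rare data for which this event has probability below $\frac12$, use $\mu^{(j+1)}$ instead. This completes the induction.

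There are only $\Lambda nM$ batches, so $p$ is within expected total variation distance $C\eta+o(1)$ of $\nu^{(j)}_T$. Since $\log\mu\ge-CN$, a change of $x$ in total variation changes the relative entropy by at most $CxN+\log2$. Exceptional data contribute $o(N)$, because $\mathrm{KL}/N\le C(1+\|A\|^2_{\rm op}+\|w\|^2)$. Letting $\epsilon\to0$ proves the first assertion.

For the second, let $X_s$ be the sampler started from $\nu^{(j)}$, and put

$$u(\sigma)=\mathbb E[X_t|X_0=\sigma]-m^\mu .$$

Split the bits into a bounded number of groups of size at most $\delta N/8$. For one group, condition $X_s$ on the signs of the $u_i(X_s)$ in that group. Sign patterns of probability below $e^{-\delta N/4}$ have total probability $o(1)$. Every other pattern gives a law bounded by $e^{\delta N}\mu$, to which (15) applies. Given the pattern, the mean of $|u_i|$ equals the absolute value of the mean of $u_i$. Summing over the groups,

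$$\big|\mathbb E\langle X_s-m^\mu,X_{s+t}-m^\mu\rangle\big|\le\frac2N\sum_i\mathbb E|u_i(X_s)|\le C\sqrt{e^{-t/C}+\epsilon}+o(1).$$

Integrating over both times gives $\mathbb E\|\bar\sigma-m^\mu\|^2\le C(1/T+\sqrt\epsilon)+o(1)$. Returning to the true initial law adds at most $C\eta+o(1)$. ∎

### 6.3. Proof of theorem 2

Given the data, the sampler is independent of $\sigma^0$. The error probability of $\operatorname{sgn}\bar\sigma_i$ therefore exceeds that of the optimal decision $\operatorname{sgn}m_i^\mu$ by at most $\mathbb E|\bar\sigma_i-m^\mu_i|$. The optimal decision does at least as well as (5). By theorem 1, the limiting bit error rate is thus at most

$$\frac1R\sum_cQ\big(\sqrt{\gamma^\circ_c}\big)+\frac C{\sqrt T},\qquad R=\Lambda n .$$

Here $\theta=1$ and all $\alpha_r=\alpha$. On $(0,\infty)^R$ consider

$$\Psi(\tau)=\sum_cI\Big(\sum_r\frac{\alpha W_{rc}}{\tau_r}\Big)+\frac\alpha2\sum_r\phi(\beta\tau_r).$$

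It attains its minimum, and its stationary points solve (1). By lemma 1 the minimizer is the solution corresponding to $\gamma^\circ$.

The constant choice $\tau_r=\alpha/\gamma_*$ gives $\min\Psi\le R\Phi(\gamma_*)$. On the other hand, $I$ is concave with $I(0)=0$ and $I\le\log2$, so

$$\Psi(\tau)\ge\sum_r\Phi(\alpha/\tau_r)-n\log2 .$$

At the minimizer we conclude that

$$\frac1R\sum_r\big[\Phi(\alpha/\tau_r)-\Phi(\gamma_*)\big]\le\frac{\log2}\Lambda .$$

As $\Lambda\to\infty$, all but a vanishing fraction of the bounded numbers $\alpha/\tau_r$ approach $\gamma_*$, uniformly in $n\ge n_0$. The same is then true of their window averages $\gamma_c^\circ$. Choosing $\Lambda$, $n$, $M$ and $T$ in that order proves the theorem. ∎

## 7. Conclusions

The poor attractor found in [1] can be avoided without changing the sampler's update rule or its temperature. When the users are finely staggered and the chips are taken in order of arrival, no phase coexistence occurs at any load. The sampler remains close to equilibrium throughout, and for long frames it reaches the optimal error rate.

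The results have several limitations. Accuracy is measured per bit and not in total variation. The constants are not explicit, and the required number of delays depends on the frame length. The proof uses Gaussian codes, and it says nothing about a sampler started only after the whole frame has arrived. It would be useful to extend it to binary codes, and to find out how few delays suffice in practice.

## Appendix. Calculation of the Hessian

We prove lemma 6. Errors called *small* vanish as $N\to\infty$ and then $k\to\infty$.

The gradient is

$$\nabla F=\beta A^{\mathsf T}(y-Am)-\tanh^{-1}m+\Gamma(m)m .$$

It is small at $m^k$ by (5) and the convergence of the iterates. With $\chi=1-m^2$,

$$-\langle v,\nabla^2F\,v\rangle=\langle v,\chi^{-1}v\rangle+\sum_r\Big[\beta\|A_rv\|^2-\frac{\alpha_r\|v\|_r^2}{\tau_r(m)}-\frac{2\alpha_r\langle m,v\rangle_r^2}{\tau_r(m)^2}\Big].\tag{A.1}$$

It suffices to bound this below by a positive constant, with probability tending to one, for $\|v\|=1$ and $\|m-m^k\|\le\rho$. Since $-\nabla^2F\succeq\chi^{-1}-C$, the weighted bound of the lemma then follows. Both conclusions survive a sufficiently small perturbation of order $\sqrt N$ of the standardized Gaussians, with slightly worse constants. Gaussian isoperimetry therefore makes the failure probability exponentially small.

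A slot with $o(N)$ chips can be discarded. It contributes $o(1)$ to the normalized gradient and at least $-o(1)$ to (A.1).

### A.1. Conditioning on the iterates

Condition on $\sigma^0$, $w$, and all $A_r\xi^j$ and $A_r^{\mathsf T}s^j$ with $j\le k$. Fix a slot, write $\tau=\tau_r^k$, $U=U_r^k$ and $\tilde v=\sqrt{W_r}\,v$, and put $f_r=A_r^{\mathsf T}s^k$. Let $\mathcal S$ be the span of the $s^j$ on this slot, and $\mathcal E$ the span of the $\tilde\xi^j$. Both limiting Gram matrices are nonsingular, since $U^j_r$ is positive and strictly decreasing.

By (6), in the limit and for $i\le j$,

$$\langle s^i,s^j\rangle=\frac{\alpha_r}{\tau_r^i},\qquad\Big\langle\frac{\tilde\xi^i}{\tau_r^i},\frac{\tilde\xi^j}{\tau_r^j}\Big\rangle=\frac{\langle s^i,s^j\rangle}{\alpha_r}-\frac{\langle s^i,s^k\rangle\langle s^j,s^k\rangle}{\alpha_r^2\beta}.$$

Thus $s^j\mapsto\sqrt{\alpha_r}\,\tilde\xi^j/\tau_r^j$ maps $\mathcal S\ominus s^k$ isometrically onto $\mathcal E\ominus\tilde\xi^k$. Take an orthonormal basis of the former space, with images $e_1,\dots,e_k$. Using (6) again, up to $o(1)$,

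$$\|\mathrm{proj}_{\mathcal S}A_rv\|^2=\frac\tau{\alpha_r}\langle f_r,v\rangle^2+\sum_{l=1}^k\big(\langle g_{rl},\tilde v\rangle+\sqrt{\alpha_r}\langle e_l,\tilde v\rangle\big)^2 .$$

In the limit the $g_{rl}$ are independent standard Gaussians, independent also of $\sigma^0$ and of all the $B_{r'}(s^k)$.

Next consider the component of $A_rv$ orthogonal to $\mathcal S$. By (5), $A_r\xi^j+w\in\mathcal S$. The part of $\tilde v$ in $\mathcal E$ therefore contributes $-\langle\xi^k,v\rangle_r\,w_\perp/U$, where $w_\perp$ is the component of $w$ orthogonal to $\mathcal S$. By (6), $\|w_\perp\|^2\to\alpha_rU/(\beta\tau)$. The remaining part $\tilde v_\perp$ is multiplied by a fresh Gaussian matrix.

We now use Gordon's inequality [23]. For compact index sets and continuous $\psi$, the lower tail of $\min_v\max_u[u\cdot Gv+\psi(u,v)]$ is at most twice that of the same expression with $u\cdot Gv$ replaced by $|v|\,g\cdot u+|u|\,g'\cdot v$. Write each squared norm as $\max_u(2u\cdot x-|u|^2)$ and apply this to one slot at a time. In bounding the minimum of (A.1), we may then replace the norm of the orthogonal component by

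$$\Big(\Big[\alpha_r\|\tilde v_\perp\|^2+\frac{\alpha_r\langle\xi^k,v\rangle_r^2}{\beta\tau U}\Big]^{1/2}-|\langle g_{r0},\tilde v\rangle|\Big)_+-o(1),$$

with a further independent Gaussian vector $g_{r0}$.

Combining the two components by the triangle inequality, we may replace $\|A_rv\|^2$ by $\tau\langle f_r,v\rangle^2/\alpha_r+(X_r-Y_r)_+^2$, where

$$X_r^2=\alpha_r\|v\|_r^2-\frac{\alpha_r}\tau\langle\xi^k,v\rangle_r^2,\qquad Y_r^2=\sum_{l=0}^k\langle\sqrt{W_r}\,g_{rl},v\rangle^2 .$$

For any $\eta_r>0$, the Cauchy–Schwarz inequality gives

$$\beta(X_r-Y_r)^2_+\ge\frac{X_r^2}{\tau+\eta_r}-\frac{Y_r^2}{U+\eta_r}.$$

Put $\omega=\sum_r\alpha_r\eta_rW_r/\tau_r^2$. Up to $O(\rho)$ and small errors, our lower bound for (A.1) is

$$\langle v,(\chi^{-1}-\omega)v\rangle+\sum_r\Big[-\frac{Y_r^2}{U_r+\eta_r}-\frac{\alpha_r\langle\xi^k,v\rangle_r^2}{\tau_r^2}+\frac{\beta\tau_r\langle f_r,v\rangle^2}{\alpha_r}-\frac{2\alpha_r\langle m^k,v\rangle_r^2}{\tau_r^2}\Big].\tag{A.2}$$

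### A.2. Positivity

Let $\tilde\chi=(\chi^{-1}-\omega)^{-1}$. After the substitution $v=\tilde\chi^{1/2}u$, the form (A.2) is the identity plus a form of finite rank. Its positivity is determined by the Gram matrix, with weight $\tilde\chi$, of the vectors appearing in the sum. We first evaluate this at $m=m^k$ in the limit of large $k$.

Put $\zeta_r=\alpha_rW_r/\tau_r$. In the limit the variables $\ell_r=\zeta_r\sigma^0+B_r(s)$ are conditionally independent Gaussian observations of $\sigma^0$, and

$$m=\tanh\sum_r\ell_r,\qquad f_r=\ell_r-\zeta_rm .$$

Given the $\ell_r$, the variable $\xi=\sigma^0-m$ has mean zero and variance $\chi$. The three families $\{\sqrt{W_r}\,g_{rl}\}$, $\{W_r\xi\}$ and $\{W_rm,f_r\}$ are therefore mutually orthogonal, and we treat them in turn. Below, $\mathsf E$ denotes expectation summed over the classes with weight $\theta$.

*First family.* These vectors are orthogonal, with squared norms

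$$\mathsf E[W_r\tilde\chi]=U_r+(L\eta)_r+O(|\eta|^2).$$

By stability we may take $\eta=\epsilon(1-L)^{-1}\mathbf 1>0$. For small $\epsilon$ the squared norms are strictly less than $U_r+\eta_r$, as required. For the other two families it now suffices to prove strict positivity at $\omega=0$.

*Second family.* Positivity is equivalent to $\mathsf P\prec1$, where

$$\mathsf P_{rr'}=\frac{\mathsf E[\zeta_r\zeta_{r'}\chi^2]}{\sqrt{\alpha_r\alpha_{r'}}}.$$

This matrix is similar to $L$, so the condition holds by lemma 1.

*Third family.* Put $a_r=\zeta_rm/\sqrt{\alpha_r}$, $b_r=f_r/\sqrt{\alpha_r}$ and $\mathsf X=\mathsf E[\chi aa^{\mathsf T}]$. In each class, the density of the nonzero $\ell_r$ is proportional to $\cosh(\sum_r\ell_r)\exp(-\sum_r\ell_r^2/2\zeta_r)$. Integration by parts gives $\mathsf E[f_r\varphi]=\mathsf E[\zeta_r\,\partial\varphi/\partial\ell_r]$, and hence

$$\mathsf Y:=\mathsf E[\chi ab^{\mathsf T}]=\mathsf P-2\mathsf X,\qquad\mathsf M:=\mathsf E[\chi bb^{\mathsf T}]+\mathrm{diag}\Big(\frac1{\beta\tau_r}\Big)=1+4\mathsf X-3\mathsf P .$$

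By the Woodbury identity, positivity is equivalent to $\mathsf X-\mathsf Y\mathsf M^{-1}\mathsf Y\prec\frac12$. Since $(\mathsf Y+\mathsf M/2)\mathsf M^{-1}(\mathsf Y+\mathsf M/2)\succeq0$,

$$\mathsf X-\mathsf Y\mathsf M^{-1}\mathsf Y\preceq\mathsf X+\mathsf Y+\frac{\mathsf M}4=\frac{1+\mathsf P}4\prec\frac12 .$$

Thus (A.2) is positive with a margin independent of $k$.

Finally let $m$ range over the ball. The bounded weight $\tilde\chi$ changes by $O(\rho)$ in the norm $\|\cdot\|$. Linear combinations of the above vectors with unit coefficient norm have limiting fourth moments bounded independently of $k$. By truncation, the change of the Gram matrix in operator norm therefore tends to zero with $\rho$, uniformly in $k$. The margin persists for a fixed small $\rho$, which proves lemma 6. ∎
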